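\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Tight Bounds on Unfair Exploration in Allocation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who divides a scarce resource among several groups must often learn their needs from its own deployments, which reveal only how many candidates were reached. Elzayn et al.\ showed that when the numbers of candidates are Poisson, a greedy learner converges to an allocation that reaches candidates in all groups with roughly equal probability, without any brute-force exploration. We determine how fair the deployments of \emph{any} learner can be along the way.

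Suppose there are $G$ groups, $V$ units of the resource and $T$ rounds, and that the Poisson means are at most $\lmax$. Let $R=\lmax/\max(V/G,\ln T)$. Under mild conditions on these parameters, we prove that $(1+o(1))\ln R/\ln\ln R$ unfair rounds are necessary and sufficient to learn a near-optimal fair allocation. In the rounds that our lower bound forces, one group is served almost completely and another hardly at all. We also determine how long it takes to learn with no unfair round. At tolerance $\alpha$, the worst-case horizon is $\exp((\kappa(\alpha)+o(1))\lmax)$ for an explicit constant $\kappa(\alpha)>0$. The greedy learner can be unfair in every round for this long.
\end{abstract}

\section{Introduction}

Fairness guarantees for learning algorithms often concern only the decision made once learning is over. In resource allocation, the data are gathered by allocating to real people, so the earlier decisions matter too. A city that learns where to send police officers or doctors does so by sending them somewhere every day.

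Elzayn et al.~\cite{E} gave a model of this process. Each group contains a random number of \emph{candidates} for the resource. An allocation is \emph{$\alpha$-fair} if the probability that a candidate is reached varies by at most $\alpha$ across groups. In their \emph{precision model}, $v$ units sent to a group with $c$ candidates reach $\min(v,c)$ of them, and this number is all that the allocator sees. One can learn by sending the whole budget to each group in turn, but such deployments are plainly unfair. Theorem~2 of \cite{E} is a lower bound on this kind of exploration for arbitrary distributions, when $\alpha$ is below half the reciprocal of the largest group size. To escape it, they assume Poisson distributions. Their Theorem~3 shows that acting greedily on maximum likelihood estimates then converges to an optimal fair allocation.

The greedy learner is designed to be fair with respect to its estimates, and its convergence rate depends on a distribution-specific function that \cite{E} does not evaluate. It is natural to hope for a stronger theorem, in which learning is fast and the deployments are fair with respect to the true distributions. We show exactly how far one can go in this direction.

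\subsection{Our Results}

We first count unfair rounds. The learner may use up to $T$ rounds, and those in which its allocation is $\alpha$-fair are free. The count is governed by the single parameter
\[
R=\frac{\lmax}{\max(V/G,\ \ln T)}.
\]
Every learner, randomized or not, needs $(1-o(1))\ln R/\ln\ln R$ unfair rounds in the worst case before it finds an allocation of near-optimal utility (Theorem~\ref{thm:lb}). The disparity in these rounds is almost $1$, so no fixed tolerance $\alpha<1$ helps. Thus extreme deployments remain necessary under the Poisson assumption.

We match this bound, including its leading constant, with a deterministic algorithm (Theorem~\ref{thm:ub}). For example, if $\lmax=V/2$ and $T\le e^{V/G}$, the optimal number of unfair rounds is $(1+o(1))\ln G/\ln\ln G$, where brute force uses $G$. Longer horizons help very slowly: beyond $e^{V/G}$, getting down to $k$ unfair rounds takes $\exp(\lmax/k^{(1+o(1))k})$ rounds in total.

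We next consider learners that are never unfair. They exist, and their worst-case horizon has a sharp threshold at $\exp(\kappa(\alpha)\lmax)$, where
\begin{equation}\label{eq:kappa}
\kappa(\alpha)=\max_{\alpha\le\rho\le1}\Big(1-\frac{\alpha}{\rho}\Big)h(\rho),
\qquad h(\rho)=1-\rho+\rho\ln\rho
\end{equation}
(Theorems~\ref{thm:zerolb} and~\ref{thm:zeroub}). This constant is positive for every $\alpha\in(0,1)$, and $\kappa(0.05)\approx0.377$.

Finally, we give an instance with a constant number of groups on which the greedy learner of \cite{E} is unfair in each of its first $\exp((\kappa(\alpha)-o(1))\lmax)$ rounds (Theorem~\ref{thm:greedy}). Its convergence guarantee therefore cannot be made polynomial in $\lmax$.

\subsection{Further Related Work}

Donahue and Kleinberg~\cite{DK} and Mettanant and Fakcharoenphol~\cite{MF} study a variant of the model of \cite{E} with known distributions. The latter show that allocating in proportion to the means is nearly fair and nearly optimal for concentrated distributions, including the Poisson. Lemma~\ref{lem:approx} and the last step of Algorithm~\ref{alg:search} use their observation. Other work on learning allocations from censored or partial feedback~\cite{Ga,Ag,Ka,Mo} bounds sample complexity, regret or cumulative loss. We know of no earlier lower bound on the number of unfair rounds, or on the time needed to avoid them, in the Poisson model of \cite{E}.

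Joseph et al.~\cite{Jo} required fairness in every round of a bandit problem. Jabbari et al.~\cite{Ja} showed that such a requirement forces exponential time in reinforcement learning, and Gillen et al.~\cite{Gi} counted the unfair rounds of a learner with an unknown fairness metric. These papers use different notions of fairness from ours. Algorithm~\ref{alg:ramp} enlarges a set of actions known to be safe, a principle familiar from safe exploration~\cite{Su}.

The closest technical precedent is in scheduling. Robert and Schabanel~\cite{RS} show that splitting processors equally among the unfinished jobs is $(1+o(1))\ln n/\ln\ln n$-competitive for the makespan of $n$ jobs of unknown parallelism. Using geometrically shrinking sets of jobs, they give lower bounds within a factor of $2$ for deterministic algorithms and $4$ for randomized ones. We also use equal splitting and a geometric hierarchy, together with doubling as in online bidding~\cite{Ch}. Our lower bound must in addition allow exponentially many uncounted rounds. It obtains the sharp constant for randomized learners by tracking the learner's partial progress on every group.

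\section{Setting}\label{sec:setting}

We work in the Poisson precision model of \cite[Section 3.4]{E}. An \emph{instance} is a vector of means $(\lambda_1,\dots,\lambda_G)\in[\lmin,\lmax]^G$. An \emph{allocation} is a vector $\vv$ of nonnegative integers with $\sum_i v_i\le V$. In round $t$ the learner deploys an allocation $\vv^t$ and observes $\min(v_i^t,c_i^t)$ for each group $i$, where $c_i^t$ is Poisson with mean $\lambda_i$. The observation is \emph{censored} if it equals $v_i^t$. After at most $T$ rounds the learner outputs an allocation. It knows $G,V,T,\lmin$ and $\lmax$, and it may be randomized.

The draws are independent across rounds. Our algorithms allow any dependence across groups, while our lower bounds use independent groups. We assume throughout that
\begin{equation}\label{eq:standing}
\lmin\ge1,\qquad T\ge G,\qquad V\ge2\lmax,\qquad V\ge2G\lmin .
\end{equation}
The third condition lets the budget cover any one group. The fourth excludes budgets so small that an equal split is known in advance to be fair and efficient.

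The \emph{utility} of $\vv$ is $\chi(\vv)=\sum_i\E\min(v_i,c_i)$. We write $\chi^*$ for its maximum over all allocations, fair or not. With $\Lambda=\sum_i\lambda_i$ and $W=\min(V,\Lambda)$, we have
\begin{equation}\label{eq:W}
\chi^*\le W\qquad\text{and}\qquad G\le W/\lmin .
\end{equation}

\subsection{Fairness During Learning}

\begin{definition}
The \emph{discovery probability} of group $i$ is $f_i(v_i)=\E[\min(v_i,c_i)/c_i]$, where $0/0$ may be given any value in $[0,1]$. The \emph{gap} of $\vv$ is $\max_i f_i(v_i)-\min_i f_i(v_i)$, and $\vv$ is \emph{$\alpha$-fair} if its gap is at most $\alpha$. A round is \emph{unfair} if the allocation deployed in it is not $\alpha$-fair.
\end{definition}

This is the definition of \cite{E}, applied to each allocation actually deployed. In particular, we do not average over the learner's random choices. Our estimates of utility and fairness all come from the next lemma, which is proved in Appendix~\ref{app}.

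\begin{lemma}\label{lem:approx}
For every group $i$ and every $v\ge0$,
\[
\big|f_i(v)-\min(1,v/\lambda_i)\big|\le\lambda_i^{-1/2}
\quad\text{and}\quad
(1-\lambda_i^{-1/2})\min(v,\lambda_i)\le\E\min(v,c_i)\le\min(v,\lambda_i).
\]
\end{lemma}

\begin{rmk}
Donahue and Kleinberg~\cite{DK} use $\E\min(v,c_i)/\lambda_i$ in place of $f_i(v)$. This quantity is also within $\lambda_i^{-1/2}$ of $\min(1,v/\lambda_i)$, so all of our theorems hold for their definition as well.
\end{rmk}

We use the Chernoff bound in the following form. If $Z$ is binomial or Poisson, $M\ge\E Z$ and $0<\theta\le1$, then
\begin{equation}\label{eq:chernoff}
\Pr\big[|Z-\E Z|>\theta M\big]\le2e^{-\theta^2M/3}.
\end{equation}

\section{The Number of Unfair Rounds}

Section~\ref{sec:lb} proves the lower bound and Section~\ref{sec:ub} gives the matching algorithm. Let $\sigma=\max(V/G,\ln T)$, so that $R=\lmax/\sigma$. In this section $\alpha$ and $\epsilon$ are fixed. Asymptotic notation refers to $R\to\infty$ and is uniform over parameters satisfying \eqref{eq:standing}. Since $T\ge G\ge2R$, the horizon also tends to infinity.

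\subsection{Learning Poisson Means Requires Extremely Unfair Rounds}\label{sec:lb}

Unless a group receives nearly as many units as its mean, its observation is censored with overwhelming probability. To make progress, the learner must therefore send some group about as much as the smallest mean that the group could still have. We arrange that this smallest mean is almost always the true one. Almost all candidates belong to a few heavy groups, which are hidden among lighter groups of many scales. An attempt at progress then serves a light group almost fully, while the heavy groups that remain hidden receive almost nothing.

\begin{thm}\label{thm:lb}
Fix $\epsilon\in(0,1)$. There is a distribution over instances such that, for every learner, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item $\chi^*\ge(1-o(1))V$.
\item Every deployed or output allocation with utility above $G\lmin+\epsilon V$ is preceded by at least $(1-\epsilon)\ln R/\ln\ln R$ rounds with gap at least $1-\epsilon$.
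\end{enumerate}
\end{thm}

By \eqref{eq:standing}, the theorem applies to any learner that achieves a fixed fraction greater than $1/2$ of the optimal utility. If $G\lmin=o(V)$, any fixed positive fraction suffices. We prove the theorem in four steps.

\paragraph{The Instance}
Let $L=\ln R$ and $q=\lceil\ln L\rceil$, and let $d$ be the largest integer with $q^{d+3}L\le R$. Then $d=(1-o(1))L/\ln q$ and $d\le L$. Define
\[
s_j=\sigma q^{j+1}\quad(0\le j\le d),\qquad
n=\Big\lfloor\frac{V}{qLs_0}\Big\rfloor,\qquad m=nq^{-d},\qquad H=\frac{2V}{m}.
\]
We have $n\le V/\sigma\le G$ and $V/(qLs_0)\ge2R/(q^2L)\to\infty$. Hence
\begin{equation}\label{eq:params}
\frac{V}{2qL}\le ns_0\le\frac{V}{qL},\qquad
2qLs_d\le H\le4qLs_d\le\frac{4\lmax}{q},\qquad m\ge q .
\end{equation}
The first $n$ groups are \emph{active}, and the others have mean $\lmin$. Each active group independently draws a \emph{level} $X_i\in\{0,\dots,d\}$ with $\Pr[X_i\ge j]=q^{-j}$. If $X_i<d$, the group is \emph{light} and has mean $s_{X_i}$. If $X_i=d$, it is \emph{heavy} and has mean $H$. This is a valid instance, since $\lmin\le s_0$ and $s_d\le H\le\lmax$.

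The number of heavy groups is binomial with mean $m\to\infty$. The sum of the light means has expectation at most $nds_0\le V/q$. So with probability $1-o(1)$,
\begin{equation}\label{eq:typical}
\text{there are between $3m/4$ and $2m$ heavy groups, and the light means sum to at most $V/\sqrt q$.}
\end{equation}
In that case all $V$ units can be placed in heavy groups, with at most $H$ in each. Lemma~\ref{lem:approx} then gives part~1.

\paragraph{What the Learner Knows}
Let $\gamma=\epsilon/2$. In each active group, replace $c_i^t$ by $\max(c_i^t,\lceil(1-\gamma)\lambda_i\rceil)$ when generating feedback. Active means are at least $q\ln T$, so by \eqref{eq:chernoff} this changes the run with probability at most $2GT\cdot T^{-\gamma^2q/3}=o(1)$. It suffices to analyze the modified run. Gaps and utilities still refer to the Poisson distributions. We treat the output as one last round, with no feedback.

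For the analysis, each active group is either \emph{hidden} or \emph{exposed}, and has a counter $\ell_i$. Initially all are hidden and $\ell_i=0$. After the learner chooses $\vv$, and before it receives feedback, we repeat the following \emph{test} for as long as some hidden group has $v_i>(1-\gamma)s_{\ell_i}$.
\begin{quote}
Take the first such group $i$. If $X_i=\ell_i$, expose it. Otherwise increase $\ell_i$ by one, and expose the group if now $\ell_i=d$.
\end{quote}
A round with at least one test is a \emph{probe}. The \emph{transcript} consists of the learner's random bits, all feedback so far, and the outcomes of all tests so far. The transcript at the start of a round determines its allocation and whether it is a probe.

\begin{lemma}\label{lem:posterior}
At every point, conditional on the transcript, the levels of the hidden groups are independent, with $\Pr[X_i\ge j]=q^{\ell_i-j}$ for $\ell_i\le j\le d$.
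\end{lemma}
\begin{proof}
This holds initially. The transcript determines which group is tested next, and the test either reveals $X_i$ or conditions on $X_i\ge\ell_i+1$. So tests preserve the claim. Once the tests of a round are over, every hidden group has $v_i\le(1-\gamma)s_{\ell_i}\le(1-\gamma)\lambda_i$. Its modified feedback is therefore $v_i$, whatever its level. The mean of every other group is determined by the transcript, so its feedback is conditionally independent of the hidden levels.
\end{proof}

\paragraph{Few Heavy Groups Are Found}
A group with a high counter is more likely to be heavy, but raising its counter is more expensive by exactly the same factor. This cancellation limits the progress of a probe, however the budget is divided. Let $k=\lceil(1-\epsilon/2)L/\ln L\rceil$.

\begin{lemma}\label{lem:few}
The expected number of heavy groups exposed in the first $k$ probes is $o(m)$.
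\end{lemma}
\begin{proof}
Let $\Delta_{iu}$ be the increase of $\ell_i$ in the $u$th probe, or $0$ if there is no such probe. Let $A=\log_q(4q^2L)$. Condition on the transcript at the start of the $u$th probe, with allocation $\vv$ and counters $\ell_i$. If $\Delta_{iu}\ge1$, then group $i$ was tested at counter value $\ell_i+\Delta_{iu}-1$, so $v_i>\frac12s_0q^{\ell_i+\Delta_{iu}-1}$. Since $\max(y,0)\le q^y$ for all real $y$,
\[
(\Delta_{iu}-A)_+\le\frac{2q^{1-A}\,v_i}{s_0\,q^{\ell_i}} .
\]
This also holds when $\Delta_{iu}=0$. By Lemma~\ref{lem:posterior}, a hidden group is heavy with probability $q^{\ell_i-d}$. Using \eqref{eq:params}, the conditional expectation of $\sum_{i\text{ heavy}}(\Delta_{iu}-A)_+$ is therefore at most
\[
\sum_{i\text{ hidden}}q^{\ell_i-d}\cdot\frac{2q^{1-A}\,v_i}{s_0\,q^{\ell_i}}
\le m\cdot\frac{2q^{1-A}V}{ns_0}\le m\cdot4q^2L\cdot q^{-A}=m .
\]
Now $A=(1+o(1))\ln L/\ln q$, so $kA\le(1-\epsilon/3)d$ for large $R$. A heavy group exposed in the first $k$ probes has $\sum_{u\le k}\Delta_{iu}=d$, and hence $\sum_{u\le k}(\Delta_{iu}-A)_+\ge\epsilon d/3$. The expected number of such groups is thus at most $3km/(\epsilon d)$. Finally, $k/d=O(\ln q/\ln L)=o(1)$.
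\end{proof}

\paragraph{Fairness and Utility of the Early Rounds}
Call a round \emph{early} if fewer than $k$ probes precede it. Call a probe \emph{saturating} if its first test finds that $X_i=\ell_i$. By Lemma~\ref{lem:posterior}, each probe fails to be saturating with conditional probability $1/q$. By Markov's inequality and Lemma~\ref{lem:few}, the following all hold with probability $1-o(1)$: statement \eqref{eq:typical} is true, the first $k$ probes expose $o(m)$ heavy groups, and at most $k/\sqrt q$ of these probes are not saturating. Assume that they hold.

Consider an early round after its tests. Each hidden group has received at most $s_d$ units. We add the contributions of the inactive groups, the light groups, the exposed heavy groups and the hidden heavy groups to get
\[
\chi(\vv)\le G\lmin+V/\sqrt q+o(m)H+2ms_d=G\lmin+o(V),
\]
since $mH=2V$ and $ms_d=ns_0$. An allocation with utility above $G\lmin+\epsilon V$ is therefore not early. It is preceded by $k$ early probes, of which at least $k(1-q^{-1/2})\ge(1-\epsilon)L/\ln L$ are saturating.

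In a saturating probe, some active group has $v_i>(1-\gamma)\lambda_i$, so its discovery probability is at least $1-\gamma-s_0^{-1/2}$. If the probe is early, some heavy group is still hidden after its tests. That group has discovery probability at most $s_d/H+H^{-1/2}=o(1)$. The gap is thus at least $1-\epsilon$, which completes the proof of Theorem~\ref{thm:lb}.\qed

\subsection{An Algorithm with the Optimal Number of Unfair Rounds}\label{sec:ub}

Algorithm~\ref{alg:search} has three phases. The first uses fair rounds to learn every mean that is small compared with $\ln T$. The second finds the scale of each remaining mean by splitting the budget among the groups that are still censored. If few groups stay censored, their share grows quickly. If many do, the learner has found many candidates, and this can happen only so often before it knows of enough candidates to spend the whole budget fairly. The third phase measures the means accurately.

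\begin{algorithm}[ht]
\caption{Learning with few unfair rounds}\label{alg:search}
\textbf{Parameters:} $\eta=\min(\alpha,\epsilon)/6$, $K=55/\eta$ and $N=\lceil18/\eta^2\rceil$. If the horizon runs out, output any allocation.
\begin{enumerate}
\item \textbf{Screen.} Send one unit to every group for $T_1=\lfloor T/2\rfloor$ rounds, and let $Z_i$ count the zeros observed in group $i$. If $Z_i\ge\sqrt T$, call $i$ \emph{small} and set $\hat\lambda_i=\ln(T_1/Z_i)$. Otherwise call $i$ \emph{large}.
\item \textbf{Search.} Let $S_1$ be the set of large groups and $x_0=0$. In stage $j=1,2,\dots$, while $S_j\neq\emptyset$, set
\[
x_j=\min\big(V,\ \max(2x_{j-1},\lfloor V/|S_j|\rfloor)\big).
\]
Send $x_j$ units once to each group in $S_j$, serving $\lfloor V/x_j\rfloor$ groups per round. Let $S_{j+1}$ consist of those whose observation was censored.

\emph{Early exit.} For large $i$, let $y_i$ be the maximum of $\ln T$ and all observations of $i$ so far, and let $Y=\sum_{i\text{ large}}y_i$. Before each round of this phase, and at its end, check whether $Y>KV$. If so, stop and output $v_i=\lfloor Vy_i/Y\rfloor$ for large $i$ and $v_i=0$ for small $i$.
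\item \textbf{Measure.} Pack the amounts $w_i=\min(V,\lfloor54y_i\rfloor)$ for large $i$ into rounds, opening a new round whenever the next amount does not fit. Run this schedule $N$ times, and let $\hat\lambda_i$ be the average of the $N$ observations made with $w_i$ units. Output $v_i=\lfloor V\hat\lambda_i/\sum_j\hat\lambda_j\rfloor$ for all $i$.
\end{enumerate}
\end{algorithm}

\begin{thm}\label{thm:ub}
Fix $\alpha,\epsilon\in(0,1)$ and suppose that $\lmin\ge36/\min(\alpha,\epsilon)^2$. On every instance, with probability $1-O(1/T)$, Algorithm~\ref{alg:search} has at most $(1+o(1))\ln R/\ln\ln R$ unfair rounds and outputs an $\alpha$-fair allocation with utility at least $(1-\epsilon)\chi^*$.
\end{thm}

In the proof, which occupies the rest of this section, note that $\lmin\ge\eta^{-2}$.

\paragraph{Accuracy of the Observations}
Let $\mu_i=T_1e^{-\lambda_i}=\E Z_i$. By \eqref{eq:chernoff} and $G\le T$, with probability $1-O(1/T)$ we have, for all $i$ and all $t\le T$,
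\begin{equation}\label{eq:good}
|Z_i-\mu_i|\le\tfrac14\max(\mu_i,\sqrt T)\qquad\text{and}\qquad|c_i^t-\lambda_i|\le\tfrac12\max(\lambda_i,36\ln T).
\end{equation}
Assume \eqref{eq:good}. For large $R$ it has the following consequences.
\begin{itemize}
\item[(a)] A small group has $\mu_i\ge\frac34\sqrt T$, so $|Z_i-\mu_i|\le\mu_i/3$ and $|\hat\lambda_i-\lambda_i|\le1\le\eta\lambda_i$.
\item[(b)] A large group has $\mu_i\le\frac43\sqrt T$, so $\lambda_i\ge\frac13\ln T$. Hence $y_i\le55\lambda_i$ at all times.
\item[(c)] Every draw is at most $\frac32\lmax<V$.
\item[(d)] Once a large group has had an uncensored observation, all of its draws are at most $54y_i$. Indeed, if $\lambda_i\le36\ln T$, they are at most $54\ln T$. Otherwise they all lie in $[\lambda_i/2,3\lambda_i/2]$, and one of them is at most $y_i$.
\end{itemize}

\paragraph{The Number of Unfair Rounds}
During screening, all discovery probabilities lie in $[0,\eta^2+\eta]$ by Lemma~\ref{lem:approx}, so these rounds are fair. The measuring schedule has total size at most $54KV$, and any two consecutive rounds in it use more than $V$ units. That phase therefore takes at most $N(108K+1)=O(1)$ rounds. It remains to bound the search.

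\begin{lemma}
Under \eqref{eq:good}, the search takes at most $(1+o(1))\ln R/\ln\ln R$ rounds.
\end{lemma}
\begin{proof}
Let $J$ be the last stage in which a round is played; if there is none, we are done. For $j<J$ some observation in stage $j$ equals $x_j$, so (c) gives $x_j\le\frac32\lmax<V$. Thus $x_j\ge2x_{j-1}$ and $x_j\ge V/(2|S_j|)$ for $j<J$.

Put $a_j=|S_{j+1}|x_j/V$ for $1\le j<J$, and consider the start of stage $J$. The amounts $x_j$ at which group $i$ has been censored at least double each time, so they sum to at most $2y_i$. There has been no early exit, and so
\[
\sum_{j<J}a_j\le2Y/V\le2K .
\]
Stage $j$ takes one round if $x_j\le V/|S_j|$. Otherwise $j\ge2$ and $x_j\le2x_{j-1}$, and the stage takes at most $1+2|S_j|x_j/V\le1+4a_{j-1}$ rounds. The search therefore takes at most $J+8K$ rounds.

The first check shows that $|S_1|\ln T\le KV$. Also $|S_1|\le G$, so $x_1\ge\sigma/(2K)$. For $2\le j<J$ we have $x_j/x_{j-1}\ge1/(2a_{j-1})$. If $P=J-2$ is positive, the inequality of arithmetic and geometric means gives
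\[
3KR\ge\frac{x_{J-1}}{x_1}\ge\prod_{j=1}^{P}\frac1{2a_j}\ge\Big(\frac{P}{4K}\Big)^{P}.
\]
As $K$ is a constant, $P\le(1+o(1))\ln R/\ln\ln R$.
\end{proof}

Since $T\ge2R$, the algorithm finishes within the horizon.

\paragraph{Fairness and Utility of the Output}
After an early exit, (b) gives $v_i\le y_i/K\le\eta\lambda_i$ for large $i$. All discovery probabilities then lie in $[0,2\eta]$. The utility is at least $(1-\eta)(V-G)\ge(1-\epsilon)\chi^*$, by Lemma~\ref{lem:approx} and \eqref{eq:W}.

Otherwise every large group had an uncensored observation during the search. By (c) and (d), its observations in the measuring phase equal its draws. The schedule is fixed before that phase begins, so given the past, the sum of these $N$ draws is Poisson with mean $N\lambda_i$. When $\lambda_i\ge\frac13\ln T$, this sum deviates from its mean by more than $\eta N\lambda_i$ with probability at most $2T^{-2}$. Outside a further event of probability $2/T$, we thus have $|\hat\lambda_i-\lambda_i|\le\eta\lambda_i$ for every group.

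Let $\beta=\min(1,V/\sum_j\hat\lambda_j)$. Then
\[
(1-\eta)\beta\lambda_i-1\le\min(v_i,\lambda_i)\le(1+\eta)\beta\lambda_i .
\]
By Lemma~\ref{lem:approx}, the gap is at most $4\eta+\eta^2\le\alpha$. Since $\beta\Lambda\ge(1-\eta)W$ and $G\le\eta^2W$, the utility is at least $(1-\eta)((1-\eta)^2-\eta^2)W\ge(1-\epsilon)\chi^*$. This proves Theorem~\ref{thm:ub}.\qed

\section{Learning with No Unfair Rounds}

We now turn to horizons for which $\ln T$ is comparable to $\lmax$, and locate the point at which the last unfair round can be avoided. Write $b=\lmax$. In this section asymptotic notation refers to $b\to\infty$.

To see where \eqref{eq:kappa} comes from, suppose that the learner cannot yet tell groups of mean $rb$ from groups of mean $b$. Sending $\rho rb$ units to each produces a gap of about $\rho(1-r)$, so fairness limits it to $\rho=\alpha/(1-r)$. At that allocation, an uncensored observation takes about $e^{rbh(\rho)}$ rounds to appear. The constant $\kappa(\alpha)$ comes from the worst value of $r$.

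\subsection{Fair Learning Requires Exponential Time}

Fix $\alpha\in(0,1)$ and $0<\tau<\kappa(\alpha)$. Let $\rho\in(\alpha,1)$ attain the maximum in \eqref{eq:kappa}. Choose $r$ slightly below $1-\alpha/\rho$, so that
\begin{equation}\label{eq:rrho}
rh(\rho)>\tau\qquad\text{and}\qquad\rho(1-r)>\alpha .
\end{equation}
By the standard lower tail bound, a Poisson variable $c$ with mean at least $rb$ satisfies
\begin{equation}\label{eq:tail}
\Pr[c\le\rho rb]\le e^{-rbh(\rho)} .
\end{equation}

\begin{thm}\label{thm:zerolb}
Suppose that $T\le e^{\tau b}$, and that $V/b\to\infty$, $Gb/V\to\infty$, $G\lmin=o(V)$ and $\ln G=o(b)$. There is a distribution over instances with $\chi^*\ge(1-o(1))V$ such that, for every learner, the following holds with probability $1-o(1)$. Either some deployed or output allocation is not $\alpha$-fair, or all of them have utility at most $(\rho+o(1))V$.
\end{thm}

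The conditions hold, for example, when $V\approx b^2$, $G\approx b^{3/2}$ and $\lmin=b^{1/4}$. For $\alpha=0.05$ we have $\rho\approx0.15$.

\begin{proof}
Make $n=\lceil V/(rb)\rceil\le G$ groups active, and give the others mean $\lmin$. Note that $n\to\infty$. Each active group independently has mean $b$ with probability $n^{-1/2}$, and mean $rb$ otherwise. These means are admissible, because $\lmin\le V/G=o(b)$. Since $n\lfloor rb\rfloor\ge(1-o(1))V$, Lemma~\ref{lem:approx} gives the bound on $\chi^*$.

Consider a \emph{simulated} run with the same random bits and inactive draws as the real run, in which every observation of an active group is reported as censored. This run is independent of the active means. Let $t^*$ be its first round, counting the output, in which an active group receives more than $\rho rb$ units. By \eqref{eq:tail}, all active draws exceed $\rho rb$ except with probability $GTe^{-rbh(\rho)}=o(1)$. When they do, the two runs choose the same allocations up to and including round $t^*$, or throughout if there is no such round.

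If there is no such round, every simulated allocation has utility at most $G\lmin+n\rho rb=(\rho+o(1))V$. Otherwise, condition on the simulated run and let $\vv$ be its allocation in round $t^*$. Let $i$ be an active group with the most units, and put $z=\min(1,v_i/(rb))>\rho$ and $g=(\rho(1-r)-\alpha)/2>0$.

The average allocation to an active group is at most $\min(v_i,V/n)\le zrb$. So at least $ng/(1+g)$ active groups receive at most $(1+g)zrb$ units. With probability $1-o(1)$, one of them has mean $b$ and group $i$ has mean $rb$. By Lemma~\ref{lem:approx}, the gap of $\vv$ is then at least
\[
z-(1+g)zr-o(1)\ge\rho(1-r)-g-o(1)>\alpha .\qedhere
\]
\end{proof}

\subsection{An Algorithm with the Optimal Exponent}

Now fix $\alpha,\epsilon\in(0,1)$ and $\tau>\kappa(\alpha)$. The function $\kappa$ is continuous, so there is an $\alpha'\in(0,\alpha)$ with $\kappa(\alpha')<\tau$. Let $\eta=\min(\alpha',\alpha-\alpha',\epsilon)/6$. Let $p_x(\lambda)$ be the probability that a Poisson variable with mean $\lambda$ is less than $x$.

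Algorithm~\ref{alg:ramp} raises the allocation of all unknown groups together, one unit at a time. It waits long enough at each step that a group reveals its mean before it can become overserved.

\begin{algorithm}[ht]
\caption{Learning with no unfair rounds}\label{alg:ramp}
Let $N=\lfloor e^{\tau b}/b\rfloor$. Initially every group is \emph{pending}. For stages $x=1,\dots,\lfloor b\rfloor$:
\begin{enumerate}
\item Assign $x$ units to each pending group and $\lfloor x\hat\lambda_i/b\rfloor$ units to each settled group. If the total exceeds $V$, leave the loop.
\item Deploy this allocation for $N$ rounds. For pending $i$, let $Z_{ix}$ count the uncensored observations.
\item Each pending group with $Z_{ix}\ge b^4$ becomes \emph{settled}. Its estimate $\hat\lambda_i$ minimizes $|\ln(Np_x(\lambda)/Z_{ix})|$ over $\lambda\in[x,b]$.
\end{enumerate}
Output the last allocation deployed.
\end{algorithm}

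\begin{thm}\label{thm:zeroub}
Suppose that $T\ge e^{\tau b}$, $\lmin\ge\eta^{-2}$ and $\ln G=O(b)$. On every instance, with probability $1-o(1)$, Algorithm~\ref{alg:ramp} has no unfair round and outputs an $\alpha$-fair allocation with utility at least $(1-\epsilon)\chi^*$.
\end{thm}

\begin{proof}
The algorithm uses at most $T$ rounds, and stage $1$ is feasible because $G\le V$. For all $i$ and $x$, let $Z_{ix}$ count the rounds with $c_i^t<x$ in the $x$th block of $N$ rounds. This agrees with the algorithm's count when $i$ is pending. Let $\mu_{ix}=Np_x(\lambda_i)$. By \eqref{eq:chernoff}, except with probability $2Gbe^{-b^2/192}=o(1)$,
\begin{equation}\label{eq:counts}
|Z_{ix}-\mu_{ix}|\le\frac{\max(\mu_{ix},b^4)}{8b}\qquad\text{for all $i$ and $x$.}
\end{equation}
Assume that this holds.

\paragraph{Pending Groups Are Not Overserved}
We show by induction that a group pending at the start of stage $x$ satisfies
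\begin{equation}\label{eq:pending}
x/\lambda_i\le\min(1,\ x/b+\alpha').
\end{equation}
For $x=1$ this follows from $1/\lambda_i\le\eta^2$. Suppose that it fails at a stage $x\ge2$, and put $y=x/\lambda_i$. If $y\le1$, then $y>y\lambda_i/b+\alpha'$. This gives $y>\alpha'$ and $\lambda_i<(1-\alpha'/y)b$, so $\lambda_ih(y)\le\kappa(\alpha')b$. If $y>1$, the induction hypothesis gives $x-1\le\lambda_i<x$, so $\lambda_ih(y)\le\lambda_i(y-1)^2\le1$. In either case, the bound $x!\le e\sqrt x\,(x/e)^x$ yields
\[
p_{x-1}(\lambda_i)\ge\Pr[c_i=x-2]\ge\frac{\Pr[c_i=x]}{b^2}\ge\frac{e^{-\lambda_ih(y)}}{e\,b^{5/2}}\ge\frac{e^{-\kappa(\alpha')b}}{e^2\,b^{5/2}} .
\]
Since $\tau>\kappa(\alpha')$, we get $\mu_{i,x-1}\ge2b^4$ for large $b$. By \eqref{eq:counts} the group was settled in stage $x-1$, a contradiction.

\paragraph{Accuracy of the Estimates}
Suppose that group $i$ is settled in stage $x$. Then \eqref{eq:counts} gives $\mu_{ix}\ge b^4/2$, so $|Z_{ix}/\mu_{ix}-1|\le1/(4b)$ and $|\ln(\mu_{ix}/Z_{ix})|\le1/(2b)$. By \eqref{eq:pending}, $\lambda_i\in[x,b]$. The choice of $\hat\lambda_i$ therefore ensures that $|\ln p_x(\hat\lambda_i)-\ln p_x(\lambda_i)|\le1/b$. For $\lambda\ge x$, the Poisson mass function is increasing on $\{0,\dots,x-1\}$, and so
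\[
-\frac{d}{d\lambda}\ln p_x(\lambda)=\frac{e^{-\lambda}\lambda^{x-1}/(x-1)!}{p_x(\lambda)}\ge\frac1x\ge\frac1b .
\]
It follows that $|\hat\lambda_i-\lambda_i|\le1$.

\paragraph{Fairness and Utility}
In stage $x$, a settled group has $|v_i-x\lambda_i/b|\le2$. A pending group has $x/b\le v_i/\lambda_i\le x/b+\alpha'$. By Lemma~\ref{lem:approx}, all discovery probabilities lie in $[x/b-2\eta,\ x/b+\alpha'+2\eta]$. Every round is therefore $\alpha$-fair, and so is the output.

Every group always has $v_i\le\lambda_i+1$, and no assignment grows by more than one unit between stages. If the budget ends the loop, the output thus uses more than $V-G$ units, and $\sum_i\min(v_i,\lambda_i)\ge V-2G$. If stage $\lfloor b\rfloor$ is deployed, then $v_i\ge\lambda_i-3$ for all $i$, and this sum is at least $\Lambda-3G$. By Lemma~\ref{lem:approx} and \eqref{eq:W}, the utility is in both cases at least $(1-\eta)(W-3G)\ge(1-\epsilon)\chi^*$.
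\end{proof}

\subsection{The Greedy Learner Can Be Unfair for Exponentially Long}

The greedy learner \cite[Algorithm 2]{E} starts from the equal split. After each round it computes maximum likelihood estimates in $[\lmin,\lmax]$ and an optimal $\alpha$-fair allocation for them. It deploys this allocation next, unless some group would receive nothing, in which case it repeats the previous one.

\begin{thm}\label{thm:greedy}
Fix $\alpha\in(0,1)$ and $0<\tau<\kappa(\alpha)$. There are instances satisfying \eqref{eq:standing}, with $G=O(1)$ and $T=\lfloor e^{\tau b}\rfloor$, on which the following holds with probability $1-o(1)$. All $T$ rounds of the greedy learner are unfair, and its output is not $\alpha$-fair.
\end{thm}

\begin{proof}
Take $r$ and $\rho$ as in \eqref{eq:rrho}. Let $x=\lfloor\rho rb\rfloor$, $G=\lceil3/(\rho r)\rceil$, $V=Gx$ and $\lmin=x/2$. Give one group mean $rb$ and the others mean $b$. By Lemma~\ref{lem:approx}, the equal split has gap $\rho(1-r)+o(1)>\alpha$. By \eqref{eq:tail}, with probability $1-o(1)$ every draw in the first $T$ rounds exceeds $x$. Assume that this happens.

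Suppose that the first $t$ rounds used the equal split. The likelihood in each group is $(1-p_x(\lambda))^t$, which is strictly increasing in $\lambda$. So every estimate equals $b$. For $c$ Poisson with mean $b$, the increments $\Pr[c\ge v]$ of $\E\min(v,c)$ are positive and strictly decreasing. The equal split is therefore the unique maximizer of estimated utility. Its estimated gap is zero, so the learner chooses it again. By induction, the learner deploys it in every round and outputs it.
\end{proof}

\section{Conclusion and Future Directions}

The Poisson assumption makes it possible in principle to learn from mild deployments, but in the worst case this takes time exponential in the largest mean. At shorter horizons, extremely unfair rounds are unavoidable. A learner that plans for them needs only $(1+o(1))\ln R/\ln\ln R$, while the greedy learner can stay unfair for exponentially long.

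Our results hold $\alpha$ fixed, and our algorithms need $\lmin$ to exceed a constant that depends on the tolerances. We have not determined the right bounds when $\alpha$ shrinks as the instance grows, nor the exact exponent of the horizon when a fixed positive number of unfair rounds is allowed. Our lower bounds also rely on the fact that an underserved group returns almost no information in the precision model. It would be interesting to know how much of this obstacle remains under the intermediate discovery models proposed in \cite{E}.

\appendix
\section{Omitted Details from Section~\ref{sec:setting}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
Drop the subscript $i$, and let $\phi(x)=\min(1,v/x)$. For $0<x\le y$ we have $(x/y)\phi(x)\le\phi(y)\le\phi(x)$, so $|\phi(x)-\phi(y)|\le(y-x)/y$. Hence
\[
\Big|\frac{\min(v,c)}{c}-\phi(\lambda)\Big|\le\frac{|c-\lambda|}{\lambda}
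\]
for $c\ge1$. This also holds for $c=0$, where the right side is $1$. The first claim follows because $\E|c-\lambda|\le\sqrt\lambda$.

For the second claim, take expectations in
\[
\min(v,c)\ge\min(v,\lambda)\min(1,c/\lambda)\ge\min(v,\lambda)\big(1-|c-\lambda|/\lambda\big)
\]
to get the lower bound. The upper bound is Jensen's inequality.
\end{proof}

\end{document}
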